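# Device-Level Privacy in Federated Non-Stochastic Multi-Armed Bandits: Near-Minimax Regret with a Trusted or an Untrusted Server

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $M$ devices that sense $K$ channels for $T$ rounds. Rewards lie in $[0,1]$, differ arbitrarily across devices and rounds, and are fixed in advance. Each device is compared with its own best channel, and its entire reward sequence must be protected by pure $\varepsilon$-differential privacy, with $\varepsilon\le1$. When the best channels take $S$ distinct values, we obtain mean regret $\tilde O\big(\sqrt{T\min\{K,\,S(1+K/M_\varepsilon)\}}\big)$ without knowing $S$. Here $M_\varepsilon=\varepsilon M$ if the server is trusted and $M_\varepsilon=\varepsilon\sqrt M$ if it is not. For $2\le S\le K$ and $T\ge K^2$, we prove lower bounds that match in both models up to logarithmic factors. Private collaboration can therefore remove the factor $\sqrt K$ paid by isolated learners, and trusting the server reduces the required number of devices quadratically.**

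***Index Terms*—Federated Learning, Non-Stochastic Multi-Armed Bandit, Differential Privacy, Channel Sensing.**

## I. Introduction

Federated bandit algorithms aim to let devices pool what they learn without handing over their measurements. Khawam et al. [1] apply this idea to channel sensing, where rewards depend on location and need not follow a probabilistic model. Their algorithm, F-EXP3, averages the weights of EXP3 [2] after every round. Their Theorem 3.1 bounds the mean regret by $(e-1)\gamma g+K\log(K)/\gamma$, where $\gamma$ is the exploration parameter and $g\le T$. After tuning, this is $O(\sqrt{KT\log K})$.

That result has three limitations. Each device obtains the same rate by running EXP3 alone. The regret is defined against each device's own best channel, but the proof compares all devices with one common channel, and the statement fails as defined (Section II). Finally, an uploaded weight vector differs from the broadcast one in a single coordinate, from which the server can solve for the reward.

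For a common benchmark channel, Qiu, Zhang and Cesa-Bianchi [3], improving on [4], obtain near-minimax regret without a privacy guarantee. On a complete graph their rate is $\tilde O(\sqrt{T(1+K/M)})$. Sequences of tasks whose best arms lie in a small set are studied in [5], [6], also without privacy. The private adversarial bandit algorithms of [7], [8] protect a single round of a single learner. Protection of a whole client has been studied for stochastic linear bandits [9], and private federated learning with full information in [10]. We know of no earlier result that improves on isolated learning for non-stochastic bandits while protecting each device's whole reward sequence.

This paper gives such an algorithm, PF-Boost. For rewards fixed in advance, its regret depends on the number $S$ of distinct best channels and on an effective population $M_\varepsilon$. The algorithm lets each device influence the server only polylogarithmically many times, so the privacy noise does not grow polynomially with $T$. We also prove that its rate is optimal up to logarithmic factors when $S\ge2$ and $T\ge K^2$, even among fully interactive protocols.

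Several ingredients come from earlier work. Paying for exploration with gains over a reference learner appears in Qian and Wei [11], and in Zhang [12], who collects credit from interval subroutines. Stacking learners that each close part of a gap follows online greedy methods [13]. We use the tree counters of [14], [15], whose local use for rarely changing data appears in [16]. Our lower bound combines the trade-off behind Lattimore's regret frontier [17] with a testing argument of the kind used by Joseph et al. [18].

Section II states the problem, and Section III presents the algorithm and its guarantee. Section IV gives the lower bound and comparisons, and Section V concludes. Proofs are in the Appendix.

## II. Network Model and Problem Formulation

Let $K\ge2$ and $0<\varepsilon\le1$, and write $[K]=\{1,\dots,K\}$. Channel $k$ gives device $m$ a reward $r^m_k(t)\in[0,1]$ in round $t$. In [1], this is one minus the normalized received power. The reward table is arbitrary but fixed before the first round, and $r^m$ denotes all the entries of device $m$.

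In each round, the server broadcasts a message. Each device $m$ then senses a channel $k^m_t$, observes its reward, and uploads a message. Messages come from countable alphabets, and all parties have independent random coins. Nobody else sees which channel a device senses. The values $M,K,T,\varepsilon$ are known.

For an assignment $f:[M]\to[K]$, define

$$R_T(f)=\frac1M\sum_{m=1}^M\mathbb E\sum_{t=1}^T\big(r^m_{f(m)}(t)-r^m_{k^m_t}(t)\big).\tag{1}$$

The mean regret of [1] is $R_T=\max_fR_T(f)$, attained by assigning each device its best channel.

F-EXP3 does not control $R_T$. Take two devices with constant reward vectors $(1,\frac12)$ and $(\frac12,1)$. Both sample from the same distribution, so their mean expected reward is $\frac34$ per round and $R_T=T/4$.

We consider two notions of $\varepsilon$-privacy. In both, the whole of $r^m$ may be replaced.

- **Local model (untrusted server).** For every device $m$ and every fixed sequence of broadcasts, replacing $r^m$ changes the probability of any sequence of uploads of $m$ by a factor of at most $e^\varepsilon$.
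- **Central model (trusted server).** For every device $m$, replacing $r^m$ changes the joint law of the broadcasts and of the channels sensed by the other devices by a factor of at most $e^\varepsilon$. This is joint differential privacy [19], in the broadcast form of [20].

Set $\nu=M$ in the local model and $\nu=1$ in the central model. The effective population is

$$M_\varepsilon=\frac{\varepsilon M}{\sqrt\nu}=\begin{cases}\varepsilon\sqrt M&\text{(local)},\\ \varepsilon M&\text{(central)}.\end{cases}$$

## III. Federating under a Privacy Constraint

PF-Boost is a stack of layers. In each round, a layer receives a *base channel* $b^m_t$ from the layer below, proposes a channel, and receives a feedback bit.

We assume that $T$ is a power of two, appending rounds with zero rewards if necessary. The parameters are

$$\Lambda=16\lceil\log_2(KMT)\rceil,\quad \Gamma=96\Lambda^2,\quad \eta=2^{-16}\Lambda^{-4},\quad J=\Lambda/\eta,$$

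$$\zeta=4J\Gamma\Lambda/\varepsilon,\qquad \sigma=2\Lambda^2\zeta\sqrt\nu .$$

There are $J$ layers, and a device makes at most $\Gamma$ reports in each. The noise has scale $\zeta$, and $\sigma$ bounds the counting error with high probability.

### A. The Local Trial

A trial compares a few channels with the base during a block of rounds. Each candidate holds tokens, which track its winnings and determine how often it is tried.

**Algorithm 1** Trial run by one device on one block

1. **INPUT:** a level $h$, weights $w_1,\dots,w_K\in[0,1]$, and base channels $b_t$.
2. Form a slate $A$ containing each channel $k$ independently with probability $w_k$. If $|A|>2h$, stop.
3. Draw $\Theta$ uniformly from $\{h,2h\}$, and set $X_k=0$ for $k\in A$.
4. In each round, make one of the following mutually exclusive moves, where $k$ ranges over $A$:
   - with probability $(X_k+2)/(8h)$, propose $k$, and increase $X_k$ by one if the feedback is 1;
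   - with probability $X_k/(8h)$, propose $b_t$, and decrease $X_k$ by one if the feedback is 1;
   - with the remaining probability, propose $b_t$.
5. As soon as $\sum_kX_k=\Theta$, record a *report* for a channel with the largest $X_k$, and stop.

After stopping, the device proposes $b_t$. The probabilities in line 4 are valid because $\sum_kX_k<2h$ and $|A|\le2h$.

### B. A Private Layer

Within a layer, $Y_k$ denotes the number of reports for channel $k$ so far, and $Y_0=\sum_{k\ge1}Y_k$. Reports increase the weight of the reported channel. They also increase the weights of all channels, in proportions set by a lottery.

**Algorithm 2** Layer with parameter $\rho\in(0,1]$

1. The server announces independent uniform draws $h,L\in\{1,2,4,\dots,T\}$ and $U_1,\dots,U_K\in[K]$.
2. Set $\tau=\rho T$, $\ \lambda=h^2/(M\tau)$, $\ y=\sqrt{K\sigma/\lambda}$, and $\pi_k=U_k^{-1}/\sum_{i}U_i^{-1}$.
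3. Cut the horizon into blocks of length $L$. Before each block, use the noisy counts $\tilde Y_0,\dots,\tilde Y_K$ to compute
$$w_k=\min\Big\{1,\ \lambda\big[(\tilde Y_k-\sigma)^++\pi_k\big(y+(\tilde Y_0+\sigma)^+\big)\big]\Big\}.\tag{2}$$
4. Every device with fewer than $\Gamma$ reports in this layer runs Algorithm 1. The others propose their base channels.

The noisy counts are built from dyadic intervals, that is, sets $\{(i-1)2^l+1,\dots,i2^l\}$. At the end of each dyadic interval of length at least $L$, every device computes its $K+1$ report counts for that interval.

In the local model, the device adds independent noise to each count before uploading it, and the server broadcasts the sums. In the central model, the server sums the exact counts, adds noise, and broadcasts the result. Each noise variable is integer-valued, with $\mathbb P(\xi=i)\propto e^{-|i|/\zeta}$. After $t$ rounds, $\tilde Y_k$ is the sum of the broadcast values over the binary decomposition of $\{1,\dots,t\}$.

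### C. The PF-Boost Algorithm

**Algorithm 3** PF-Boost

1. If $M_\varepsilon<1$, every device runs EXP3 alone and sends nothing. Otherwise, proceed as follows.
2. For $j\in[J]$, set $q_j=\frac\eta2(1-\eta)^{J-j}$. Layer $j$ runs Algorithm 2 with $\rho=2q_j$, using its own coins and counters.
3. Layer 0 always proposes channel 1. The proposal of layer $j-1$ is the base of layer $j$.
4. In round $t$, device $m$ privately draws an owner $O^m_t$. It equals $j\in[J]$ with probability $q_j$, and $J+1$ otherwise.
5. The device senses the proposal of layer $\min\{O^m_t,J\}$.
6. If $O^m_t\le J$, that layer receives a Bernoulli bit whose mean is the observed reward. All other layers receive 0.

**Theorem 3.1:** *In either model, PF-Boost is $\varepsilon$-private. For every reward table fixed in advance and every assignment $f$ that uses $S$ distinct channels,*

$$R_T(f)\le C\log^{14}(KMT)\,\sqrt{T\min\Big\{K,\ S\Big(1+\frac K{M_\varepsilon}\Big)\Big\}},\tag{3}$$

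*where $C$ is an absolute constant.*

The algorithm does not depend on $S$. In particular, (3) bounds $R_T$, with $S$ the number of distinct best channels.

## IV. Optimality and Comparison

**Theorem 4.1:** *Let $2\le S\le K$ and $T\ge K^2$. In either model, for every $\varepsilon$-private protocol, there is a reward table such that some set of at most $S$ channels contains a best channel of every device, and*

$$R_T\ge c\,\sqrt{T\min\Big\{K,\ S\Big(1+\frac K{M_\varepsilon}\Big)\Big\}},\tag{4}$$

*where $c>0$ is an absolute constant. The protocol may depend on $S$.*

The following table omits logarithmic factors. The last two rates are also capped at $\sqrt{KT}$.

| Method | Benchmark | Device-level privacy | Regret |
|---|---|---|---|
| Isolated EXP3 [2] | own best channel | no messages | $\sqrt{KT}$ |
| [3], complete graph | one common channel | no guarantee | $\sqrt{T+KT/M}$ |
| PF-Boost, central | own best channel | yes | $\sqrt{ST+SKT/(\varepsilon M)}$ |
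| PF-Boost, local | own best channel | yes | $\sqrt{ST+SKT/(\varepsilon\sqrt M)}$ |

For example, let $S=2$ and $T\ge K^2$. Up to logarithmic factors, regret $\sqrt T$ is attainable exactly when $M\gtrsim K/\varepsilon$ with a trusted server, and exactly when $M\gtrsim K^2/\varepsilon^2$ with an untrusted one.

The improvement concerns the polynomial dependence on the parameters. The logarithmic factor in (3) is large, and we make no claim about practical performance. For $S=1$, the upper bound holds, but we do not prove it optimal.

## V. Conclusion

For rewards fixed in advance, $S\ge2$ and $T\ge K^2$, we have determined the minimax regret of federated non-stochastic channel sensing under pure device-level privacy, up to logarithmic factors. The effective population is $\varepsilon M$ with a trusted server and $\varepsilon\sqrt M$ without one. The optimal private rate for $S=1$, smaller logarithmic factors, and rewards that react to the devices are left open.

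## VI. Appendix

Below, $C$ denotes absolute constants. We use that $e^{-\Lambda}\le(KMT)^{-16}$, that dyadic intervals have at most $\Lambda-1$ distinct lengths, and that

$$\Lambda\le\sigma\le C\Lambda^{10}M/M_\varepsilon.\tag{5}$$

If $M_\varepsilon<1$, Theorem 3.1 follows from the bound $O(\sqrt{KT\log K})$ for EXP3 [2]. Parts A–E therefore assume $M_\varepsilon\ge1$.

### A. Privacy and Accuracy of the Counts

Fix the broadcasts and all coins of device $m$ other than the noise. The vector $c^m$ of all its counts, over all layers and intervals, is then a function of $r^m$. The device makes at most $J\Gamma$ reports, and each increases at most $2\Lambda$ entries by one. Replacing $r^m$ thus moves $c^m$ by at most $4J\Gamma\Lambda=\varepsilon\zeta$ in $\ell_1$ norm. Such a shift changes the probability of any noise vector by a factor of at most $e^\varepsilon$. Averaging over the coins proves local privacy.

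In the central model, fix all coins except the noise. A sequence $z$ of broadcast totals occurs exactly when the noise equals $z-\sum_{m'}c^{m'}$, with the counts computed from $z$. Only $c^m$ depends on $r^m$, so the same factor applies. The choices of the other devices are functions of $z$ and of their own rewards and coins. This proves central privacy.

For the analysis, draw a layer's noise in advance for all dyadic intervals. Call it *accurate* if, for every counter and every $t$, the total noise over the binary decomposition of $\{1,\dots,t\}$ is at most $\sigma$ in absolute value. For $|\theta|\le1/(2\zeta)$, convexity of $\sinh$ on $[0,\infty)$ gives

$$\mathbb Ee^{\theta\xi}=\Big(1-\frac{\sinh^2(\theta/2)}{\sinh^2(1/(2\zeta))}\Big)^{-1}\le\frac1{1-\theta^2\zeta^2}\le e^{2\theta^2\zeta^2}.$$

Each total has at most $\nu\Lambda$ terms. Chernoff's bound with $\theta=1/(2\zeta\sqrt{\nu\Lambda})$ shows that the noise is inaccurate with probability at most $4(K+1)Te^{-\Lambda}\le1/T$.

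With accurate noise, $Y_k-2\sigma\le(\tilde Y_k-\sigma)^+\le Y_k$ and $Y_0\le(\tilde Y_0+\sigma)^+\le Y_0+2\sigma$. Since $\min\{K,2\lambda\sigma\}\le\sqrt{2K\lambda\sigma}\le2\lambda y$, the total weight satisfies

$$W:=\sum_kw_k\le\lambda(2Y_0+3y).\tag{6}$$

### B. Analysis of a Trial

In Parts B–D, the base channels are deterministic. When device $m$ proposes $k$ in round $t$, its feedback is an independent Bernoulli bit with a fixed mean $\mu^m_t(k)\in[0,\rho]$. Part E reduces to this setting.

The *advantage* of $k$ on an interval is the sum of $\mu^m_t(k)-\mu^m_t(b^m_t)$ over that interval. The *gain* is the same sum with the actual proposals in place of $k$.

**Lemma 1:** *Let $p$ be the probability that a trial ends with a report.*

*(a) Its expected gain is at least $hp-\rho LW/(4h)$.*

*(b) Suppose that $W\le h/4$, that $k$ has advantage at least $8\Lambda h$ on the block, and that $p<1/8$. Then $k$ is reported with probability at least $w_k/4$. In particular, $w_k<1$.*

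*Proof:* Put $\beta=1/(8h)$ and omit the index $m$.

(a) In a round of a running trial, the conditional expected gain is

$$\sum_{k\in A}\beta(X_k+2)\big(\mu_t(k)-\mu_t(b_t)\big).$$

This equals the conditional expected increase of $\sum_kX_k$, minus $2\beta|A|\mu_t(b_t)$. The final number of tokens is nonnegative, and it is at least $h$ when there is a report. Sum over the block and use $\mathbb E|A|=W$.

(b) Suppose first that $k\in A$ and $|A|\le2h$. In a running trial, the conditional expected change of $1/(X_k+1)$ is

$$\frac{-\beta\mu_t(k)+\beta\mu_t(b_t)\mathbf 1\{X_k>0\}}{X_k+1}\le-\frac{\beta(\mu_t(k)-\mu_t(b_t))}{X_k+1}.$$

Iterating this inequality over the block gives

$$\mathbb E\Big[\frac{\mathbf 1\{\text{no report}\}}{X_k+1}\Big]\le\prod_t\big(1-\beta(\mu_t(k)-\mu_t(b_t))\big)\le e^{-\Lambda}.$$

Without a report, $X_k+1\le2h$. So for either value of $\Theta$, a report occurs with probability at least $1-2he^{-\Lambda}\ge7/8$.

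Now let $A'=A\setminus\{k\}$, which is independent of the event $k\in A$. By Markov's inequality, $|A'|<2h$ with probability at least $7/8$. For such an $A'$, let $p(A')$ be the report probability of a reference trial with slate $A'$ and target $h$.

The transition probabilities of the token counts in $A'$ do not depend on $X_k$. We can therefore couple a trial on $A'\cup\{k\}$ with the reference trial so that these counts agree while both are running.

If $\Theta=h$, the larger trial reports whenever the reference does. Hence $p\ge\bar p/2$, where $\bar p=\mathbb E[p(A')\mathbf 1\{|A'|<2h\}]$, and so $\bar p<1/4$.

If $\Theta=2h$ and the larger trial reports while the reference never does, then $k$ holds more than $h$ of the $2h$ tokens and is reported. Therefore

$$\mathbb P(k\text{ is reported})\ge\frac{w_k}2\Big(\frac78\cdot\frac78-\bar p\Big)\ge\frac{w_k}4.\qquad\blacksquare$$

### C. Growth of the Number of Reports

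Fix an assignment $f$ with $S$ distinct values. Let $(s,\phi)$ be either $(K,1)$ or $(S,\sqrt S)$. Put $B=hy=\sqrt{KM\tau\sigma}$, and let $Y$ be the final value of $Y_0$.

**Lemma 2:** *Fix $h$, $L$ and accurate noise, with $h\le\tau/(16\Gamma)$ and $B\le M\tau/24$. Suppose that there are $n\ge1$ devices $m$, each with $\Gamma$ blocks on which $f(m)$ has advantage at least $8\Lambda h$. Then*

$$\mathbb EY\ge\frac{\Gamma n}{1088}-C\Lambda^3\Big(\frac s\lambda+\phi y\Big).$$

*Proof:* Since $Y\le M\Gamma$, (6) and the assumptions give $W\le h/4$ throughout.

Call the $\Gamma n$ chosen device–block pairs *elements*. An element of device $m$ has *label* $f(m)$ and *weight* $w_{f(m)}$. Given the history at the start of its block, an element is

- *capped* if its device has already made $\Gamma$ reports;
- *easy* if it is not capped and its report probability is at least $1/8$;
- *hard* otherwise.

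By Lemma 1(b), a hard element has weight $w<1$ and reports its own label with probability at least $w/4$.

For $k\ge1$, *stream* $k$ consists of the elements with label $k$. Stream 0 consists of all elements. Let $n_k$ be the number of devices in stream $k$.

*Step 1: concentration.* Let $I_i$ be adapted indicators whose conditional means are at least predictable numbers $p_i$. Then $\exp\sum_{i\le l}(p_i/2-I_i)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\Lambda}$,

$$\sum_{i\le l}I_i\ge\frac12\sum_{i\le l}p_i-\Lambda\quad\text{for all }l.\tag{7}$$

Within a block, devices act independently given the history. Apply (7) to the elements in order of block and device, and take a union bound over streams and starting blocks. With probability at least $7/8$, both of the following hold.

- At the end of each block, the number of easy elements so far is at most $16Y_0+16\Lambda$.
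- Over any interval of blocks, $Y_k$ increases by at least $\frac18\sum w-\Lambda$, where the sum runs over the hard elements of stream $k$ in that interval.

A capped device has made $\Gamma$ reports and has only $\Gamma$ elements. Hence, at the end of each block,

$$\#\{\text{non-hard elements so far}\}\le17Y_0+16\Lambda.\tag{8}$$

By Markov's inequality, $\sum_iU_i^{-1}\le\Lambda$ with probability at least $7/8$. In that case $\pi_k\ge1/(\Lambda U_k)$. We assume these events from now on.

*Step 2: hard elements in a stream.* Suppose that, from some block onward, every hard element of stream $k$ has weight at least $\max\{v,\lambda'(Y_k-2\sigma)\}$, where $v,\lambda'>0$. We claim that the number of these elements is at most

$$\frac{40\sigma}v+\Lambda\Big(n_k+\frac{20}{\lambda'}\Big).\tag{9}$$

Group the blocks by the value of $Y_k$ at their start. Stage 0 has $Y_k<4\sigma$, and stage $i\ge1$ has $2^{i+1}\sigma\le Y_k<2^{i+2}\sigma$. There are at most $\Lambda$ stages because $Y_k\le MT$. The last block of each stage contains at most $n_k$ elements of the stream.

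Over the other blocks of stage 0, $Y_k$ increases by less than $4\sigma$. By Step 1, these blocks contain at most $8(4\sigma+\Lambda)/v\le40\sigma/v$ hard elements. In stage $i\ge1$, the increase is less than $2^{i+1}\sigma$ and the weights are at least $\lambda'2^i\sigma$. The corresponding bound is $20/\lambda'$. This proves (9).

*Step 3: the case $(s,\phi)=(K,1)$.* By (2), stream 0 satisfies the hypothesis of Step 2 with $v=\lambda y/(\Lambda K)$ and $\lambda'=\lambda/(\Lambda K)$. As $y^2=K\sigma/\lambda$, there are at most $40\Lambda y+\Lambda n+20\Lambda^2K/\lambda$ hard elements. By (8),

$$Y\ge\Gamma n/34-C\Lambda^2(K/\lambda+y).$$

This holds with probability at least $1/2$, and $Y\ge0$ always. The claim follows in this case.

*Step 4: the lottery.* Now let $(s,\phi)=(S,\sqrt S)$, and set

$$Q=16\Lambda n+320\Lambda S/\lambda+5120\Lambda^2\sqrt S\,y .$$

A block has at most $n\le Q$ elements. We can thus group consecutive blocks into deterministic *windows* of between $Q$ and $2Q$ elements, leaving fewer than $Q$ elements over.

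Fix a window and a value $V=2^iy$ with $0\le i<\Lambda$. Let $N_k$ count the window's elements with label $k$, and let $\theta_k=\Lambda(n_k+20/\lambda)$. Call a label *large* if

$$N_k\ge\max\{4\theta_k,\ Q/(4S)\}.$$

The other labels account for at most $Q/2$ elements, so the large ones account for at least $Q/2$. Call a large label *lucky* if

$$U_k\le x_k:=\frac{\lambda VN_k}{160\Lambda\sigma}=\frac{KVN_k}{160\Lambda y^2}.$$

Put $\ell=VQ/(1280\Lambda y^2)$. Then $\ell\ge4\Lambda$, and every large label has $x_k\ge2\ell\ge1$.

A large label with $x_k\ge K$ is always lucky. Any other large label is lucky independently with probability $\lfloor x_k\rfloor/K\ge x_k/(2K)$. If these other labels account for at least $Q/4$ elements, their probabilities sum to at least $\ell$.

Apply (7) and a union bound over windows and values of $V$. With probability at least $7/8$, every such pair satisfies one of the following:

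1. lucky labels account for at least $Q/4$ elements of the window;
2. there are at least $\ell/2-\Lambda\ge\ell/4$ lucky labels.

We assume this event as well. All the assumed events hold together with probability at least $1/2$.

*Step 5: doubling.* At the start of a window, let $V=2^iy$ be the largest such value with $V\le y+Y_0$. Since $y\ge1/\sqrt T$ and $Y_0\le MT$, we always have $y+Y_0<2^{\Lambda-1}y$.

For a lucky label $k$, Step 2 applies from this time onward with $\lambda'=\lambda$ and

$$v=\frac{\lambda V}{\Lambda U_k}\ge\frac{160\sigma}{N_k}.$$

At most $N_k/4+\theta_k\le N_k/2$ of its elements in the window are therefore hard.

Under alternative 1, the window has at least $Q/8$ non-hard elements. Under alternative 2, their number is at least

$$\frac\ell4\cdot\frac Q{8S}=\frac{VQ^2}{40960\Lambda Sy^2}\ge68V .$$

It is also at least $2\Lambda^2\ge32\Lambda$, because there are at least $\Lambda$ lucky labels and each has $N_k\ge4\Lambda$. By (8), $Y_0\ge2V$ at the end of the window. Alternative 2 thus increases $i$, which can happen at most $\Lambda-1$ times.

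At least $\Gamma n/(2Q)-\Lambda$ windows therefore satisfy alternative 1. Using (8), $Q\ge256$ and $\Gamma=96\Lambda^2$, we obtain

$$Y\ge\frac{\Gamma n-3\Lambda Q}{272}\ge\frac{\Gamma n}{544}-C\Lambda^3\Big(\frac S\lambda+\sqrt S\,y\Big).$$

Taking expectations as in Step 3 completes the proof. $\blacksquare$

### D. Gain of a Layer

Let $D_m$ be the advantage of $f(m)$ over the whole horizon, and let $D=\sum_mD_m$. The next lemma chooses a level for each device so that $\Gamma$ reports suffice, however large $D_m$ is.

**Lemma 3:** *The expected gain of a layer, summed over devices, is at least $\eta D-C\Lambda^3(M\sqrt{s\tau}+\phi B)$.*

*Proof:* Condition first on accurate noise. Sum Lemma 1(a) over blocks and devices, and use (6). Given $h$ and $L$, the expected gain is at least

$$h\,\mathbb EY-\frac{M\tau}{4h}\lambda(2\,\mathbb EY+3y)\ge\frac h2\,\mathbb EY-B.\tag{10}$$

If $B>M\tau/24$, this suffices, since $D\le M\tau$. Assume therefore that $B\le M\tau/24$.

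Keep the devices with $D_m\ge16\Lambda^2\Gamma\sqrt{s\tau}$. If there is such a device, $D_m\le\tau$ forces $\tau\ge1$. For each kept device, let $h_m$ be the largest power of two with $8\Lambda^2\Gamma h_m\le D_m$. Then

$$\sqrt{s\tau}\le\frac{D_m}{16\Lambda^2\Gamma}<h_m\le\frac{\tau}{16\Gamma}.$$

Mark a dyadic interval if $f(m)$ has advantage at least $8\Lambda h_m$ on it. Single rounds are unmarked. Starting from $[T]$, halve marked intervals until only unmarked ones remain. Each split adds one interval, so

$$D_m\le8\Lambda h_m\big(1+\#\{\text{marked intervals}\}\big).$$

There are thus at least $\Lambda\Gamma-1$ marked intervals. Hence some length $L_m$ has at least $\Gamma$ of them.

Let $n_{h,L}$ count the kept devices with $(h_m,L_m)=(h,L)$. If $n_{h,L}>0$, then $hs/\lambda=sM\tau/h\le M\sqrt{s\tau}$. Lemma 2 and (10) bound the conditional expected gain from below by

$$\frac{h\Gamma n_{h,L}}{2176}-C\Lambda^3(M\sqrt{s\tau}+\phi B).$$

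When $n_{h,L}=0$, the same bound follows from (10).

Each pair $(h,L)$ has probability at least $\Lambda^{-2}$. The first term therefore averages to at least

$$\frac1{2176\Lambda^2}\sum_{m\text{ kept}}\Gamma h_m\ \ge\ \eta\sum_{m\text{ kept}}D_m\ \ge\ \eta D-M\sqrt{s\tau}.$$

Finally, inaccurate noise has probability at most $1/T$, and the gain is always at least $-M\tau$. Removing the conditioning costs at most $2M\tau/T\le2M\sqrt\tau$. $\blacksquare$

### E. Proof of the Regret Bound in Theorem 3.1

Let $a^m_{j,t}$ be the proposal of layer $j$, and define

$$\Delta_j=\mathbb E\sum_{m,t}\big(r^m_{f(m)}(t)-r^m_{a^m_{j,t}}(t)\big).$$

All proposals in round $t$ are independent of $O^m_t$. Also, $\bar q_j:=\mathbb P(O^m_t\ge j)\ge1/2$, because $\sum_jq_j\le1/2$.

Condition on all coins and noise of the layers below $j$, and on $\min\{O^m_t,j\}$ for all $m,t$. This fixes the base of layer $j$, since lower layers never use information from higher ones. Layer $j$ is then in the setting of Part B, with

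$$\mu^m_t(k)=\frac{q_j}{\bar q_j}\,\mathbf 1\{O^m_t\ge j\}\,r^m_k(t)\le2q_j .$$

Averaging over the conditioning gives $\mathbb ED=q_j\Delta_{j-1}$, and the expected gain is $q_j(\Delta_{j-1}-\Delta_j)$. With $\tau=2q_jT$, Lemma 3 yields

$$\Delta_j\le(1-\eta)\Delta_{j-1}+\frac{\eta F}{\sqrt{q_j}},\qquad F=\frac{C\Lambda^3}\eta\Big(M\sqrt{sT}+\phi\sqrt{KMT\sigma}\Big).$$

We have $\Delta_0\le MT$, $q_{j-1}=(1-\eta)q_j$ and $\sqrt{1-\eta}\le1-\eta/2$. Induction gives

$$\Delta_j\le(1-\eta)^jMT+2F/\sqrt{q_j}.$$

The total regret is $\sum_jq_j\Delta_j+(1-\sum_jq_j)\Delta_J$. Since $\sum_j\sqrt{q_j}\le\sqrt{2/\eta}$ and $\eta J=\Lambda$,

$$MR_T(f)\le(1+\Lambda/2)e^{-\Lambda}MT+4F\sqrt{2/\eta}\le1+C\Lambda^9\Big(M\sqrt{sT}+\phi\sqrt{KMT\sigma}\Big).$$

By (5),

$$R_T(f)\le C\Lambda^{14}\big(\sqrt{sT}+\phi\sqrt{KT/M_\varepsilon}\big).$$

The choice $(s,\phi)=(S,\sqrt S)$ gives the second term of the minimum in (3). The choice $(K,1)$ gives the first, because $M_\varepsilon\ge1$. $\blacksquare$

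### F. Proof of Theorem 4.1

We draw a random table. Let $T'=\lfloor T/2\rfloor\ge T/3$. For parameters $K'$ and $a\le1/2$ chosen below, set

$$n^*=aT',\qquad \delta=\tfrac1{32}\sqrt{(K'-1)/n^*}.$$

Each device has a *type* in $[K']$. In the first $T'$ rounds, rewards are independent Bernoulli variables given the types. Channel 1 has mean $\frac12$ and the other channels have mean $\frac12-\delta$, except that a device of type $k\ge2$ has mean $\frac12+\delta$ on channel $k$.

In the remaining rounds, the channel equal to the device's type pays 1 and all others pay 0. That channel is therefore always a best channel, and these rounds contribute nonnegative regret.

The types are drawn as follows.

- **Case $M_\varepsilon\ge K$.** Take $K'=S$ and $a=1/2$. Independently, each device has type 1 with probability $1/2$, and otherwise a uniform type in $\{2,\dots,S\}$.
- **Case $M_\varepsilon<K$.** Take $K'=K$ and $a=(S-1)\alpha$, where
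$$\alpha=\min\Big\{\frac1{2(S-1)},\ \frac1{16M_\varepsilon}\Big\}.$$
Draw hidden channels $\kappa_1,\dots,\kappa_{S-1}$ independently and uniformly from $\{2,\dots,K\}$. Independently, each device joins group $i$ and takes type $\kappa_i$ with probability $\alpha$, for each $i$. Otherwise it has type 1.

In both cases at most $S$ types occur, and $T\ge K^2$ gives $\delta\le1/4$.

Fix a device $m$. Let $E$ be the event that it senses channels other than 1 more than $n^*$ times in the first $T'$ rounds.

*Step 1: privacy hides a group.* In the second case, condition on the hidden channels and on the type of $m$. We claim that giving type 1 to all members of group $i$, other than $m$, changes $\mathbb P(E)$ by at most $1/8$.

In the central model, changing one other device's table changes $\mathbb P(E)$ by at most $1-e^{-\varepsilon}\le\varepsilon$. At most $\alpha M$ devices are changed in expectation, and $\alpha M\varepsilon\le1/16$.

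In the local model, consider the outcome formed by all messages and the choices of $m$. Its probability factors into one term for the server and one for each device. The term of a device $m'\ne m$ is the probability of its uploads given the broadcasts, averaged over its table.

Let $P_0$ be the law with the group removed and $P_1$ the original law. Let $g_{m'}$ be the term of $m'$ under $P_0$, and let $g_{m'}^{(k)}$ be its term given type $k$. Then

$$\frac{P_1}{P_0}=\prod_{m'\ne m}(1+\alpha z_{m'}),\qquad z_{m'}=\frac{g^{(\kappa_i)}_{m'}-g^{(1)}_{m'}}{g_{m'}}.$$

Local privacy gives $|z_{m'}|\le e^\varepsilon-1\le2\varepsilon$. Moreover, $\mathbb E_{P_0}z_{m'}=0$, because $P_0z_{m'}$ is a difference of two probability laws. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we get

$$\mathrm{KL}(P_0\|P_1)\le4M\alpha^2\varepsilon^2\le1/64 .$$

Pinsker's inequality proves the claim.

*Step 2: little exploration hides the device's type.* Define a reference law in which $m$ has type 1. In the second case, also remove group $i$ as in Step 1. This law does not depend on $\kappa_i$. The probability $p^*$ that it gives to $E$ does not depend on $i$, by symmetry.

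Compare it with the law in which only the type of $m$ is changed, to some $k\in\{2,\dots,K'\}$. Stop after round $T'$, or just before $m$ sees its $(\lfloor n^*\rfloor+1)$-st reward from a channel other than 1, whichever comes first. The event $E$ is determined at this time.

By the chain rule, the divergence from the reference law is the reference expectation of the number of observed rewards from channel $k$, multiplied by

$$\mathrm{kl}(\tfrac12-\delta,\tfrac12+\delta)\le16\delta^2.$$

These expectations sum over $k$ to at most $n^*$. By Pinsker's and Jensen's inequalities, $\mathbb P(E)$ changes, on average over $k$, by at most

$$\sqrt{8\delta^2n^*/(K'-1)}<1/8 .$$

*Step 3: conclusion.* Under the original distribution of tables, Steps 1 and 2 give

$$\mathbb P(E\mid\text{type}=1)\ge p^*-\tfrac18,\qquad \mathbb P(E\mid\text{type}\ne1)\le p^*+\tfrac14 .$$

The expected regret of $m$ is nonnegative for each type. If $p^*\ge3/8$, type 1 contributes at least $(1-a)\delta n^*/4$. If $p^*<3/8$, the other types contribute at least $\frac38a\delta(T'-n^*)$. Either way, the expected regret of $m$ is at least

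$$\frac{\delta n^*}8=\frac1{256}\sqrt{(K'-1)aT'} .$$

This is of order $\sqrt{ST}$ in the first case, where $S(1+K/M_\varepsilon)\le2S$. It is of order $\sqrt{KT\min\{1,S/M_\varepsilon\}}$ in the second, where $S(1+K/M_\varepsilon)\le2SK/M_\varepsilon$. Averaging over devices and selecting a table whose regret is at least the average proves (4). $\blacksquare$
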